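# Sharp Mixing Thresholds for Gaussian Approximation in Asynchronous Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the sampling chain may move before the central limit theorem for averaged asynchronous Q-learning breaks down. Let $n$ be the number of samples, let the step sizes be of order $k^{-\omega}$ with $\omega\in(1/2,1)$, and let $\tau$ be the largest expected hitting time of the chain. Consider any sequence of problems whose other parameters stay bounded. The Polyak–Ruppert average has its usual Gaussian limit, uniformly over initializations, if and only if $\tau=o(n^{1/2})$. After a fixed fraction of the iterates is discarded, the condition becomes $\tau=o(n^{\omega})$. If each entry is also averaged only over the times at which it is visited, the condition becomes $\tau=o(n)$. We give rates over hyper-rectangles for all three averages, and an asymptotically exact formula for the excess variance behind the second threshold.

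## 1 Introduction

Asynchronous Q-learning [16] estimates the optimal action-value function $Q^\star$ from one Markov trajectory, updating one entry of a table $Q_t$ at each step. Its Polyak–Ruppert average [13] satisfies
$$\sqrt n\Big(\frac1n\sum_{t=1}^nQ_t-Q^\star\Big)\xrightarrow{d}\mathcal N(0,\Sigma_\infty).\tag{1}$$
Rubtsov, Samsonov, Ulyanov and Naumov [14] proved (1) over hyper-rectangles at the rate $n^{-1/6}$, up to logarithms. Their remainder bound contains the term $t_{\rm mix}^2n^{1/2-\omega}$, where $t_{\rm mix}$ is the mixing time. At their choice $\omega=2/3$, it is informative only when $n\gg t_{\rm mix}^{12}$.

The limit itself does not deteriorate with $t_{\rm mix}$, because the Bellman noise at $Q^\star$ is a martingale difference. This suggests a question: *how slow can the chain be, relative to $n$, before (1) becomes false?*

The answer depends on how one averages. While the chain is away from a state–action pair, that entry is frozen, and a time average counts the same error repeatedly. This affects both the initial error and the later fluctuations, at two different scales. Discarding early iterates removes the first effect. Averaging an entry over its own visits removes the second.

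**Contributions.** Put $\varrho_n=n^{1/2-\omega}+n^{\omega-1}$. Theorems 2 and 4 give the following picture.

| Average | Distance to $\mathcal N(0,\Sigma_\infty)$, up to logarithms | Tends to zero if and only if |
|---|---|---|
| Polyak–Ruppert | $\lesssim\varrho_n+\tau/\sqrt n$ | $\tau=o(n^{1/2})$ |
| Tail | $\lesssim\varrho_n+(\tau/n^{\omega})^{1/2}$ | $\tau=o(n^{\omega})$ |
| Tail, over own visits | $\lesssim\varrho_n+(\tau/n)^{1/4}$ | $\tau=o(n)$ |

- The thresholds have no logarithmic gap and hold for every sequence of problems satisfying the assumptions. Neither reversibility nor aperiodicity is needed.
- The term $\tau/\sqrt n$ has a matching lower bound on every such problem.
- The excess variance of the rescaled tail average at a pair $z$ is twice the stationary hitting time of $z$, multiplied by the mean squared error of the iterates at $z$ (Theorem 3).

We track $n$ and $\tau$ only. Constants depend on the horizon, the optimality gap, the noise level and the smallest stationary probability, and hence on the dimension.

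**Related works.** Asymptotic normality of averaged Q-learning was established in [6] for synchronous sampling, and with a rate in [7] for asynchronous sampling. For a fixed chain, Liu [8] proved that $\varrho_n$ is the sharp rate in Wasserstein distance. We follow [8], and a suggestion in [14], in keeping the exact averaging weights in the leading martingale. The constants in [8] depend on the chain.

For the size of the estimation error, slow mixing is known to cost only an additive burn-in [5]. Peng expressed this cost through hitting times, both for Q-learning [11] and, using the reversed chain, for TD learning [10]. Our Lemma 2 is in the same spirit. We prove it because the thresholds require a version without logarithmic factors. These works do not concern the distribution of an average.

Tail averages and per-coordinate clocks are familiar devices; see [2] and [3], respectively. To our knowledge, the three thresholds and the variance formula are new.

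Recent martingale approximations include [15, 17, 18]. The general bound for rectangles in [15] charges at least the square root of the fluctuation of the quadratic variation, which here gives $(\tau/n)^{1/4}$. This is too large for the first row of the table, so we use a Fourier argument in the tradition of Nagaev [9].

**Notations.** We write $\|\cdot\|$ for the supremum norm and its induced matrix norm, $|\cdot|$ for the Euclidean norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Time intervals consist of integers. We set
$$d_K(X,Y)=\sup_A|\mathbb P(X\in A)-\mathbb P(Y\in A)|,$$
where $A$ ranges over hyper-rectangles. The symbols $C,c,\lesssim,\asymp$ involve only the constants in the assumptions and the fraction $\theta$ introduced below. They never involve $n$, $\tau$, $p$ or the initialization. In proofs of upper bounds we may therefore take $n$ large.

## 2 Main results

### 2.1 Gaussian approximation for weighted martingales

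**M1.** The chain $(z_t)$ is irreducible on a set $\mathcal Z$ of $d\ge2$ points. It has kernel $K$, and its stationary law satisfies $\min_z\mu(z)\ge\mu_0>0$.

Let $\mathcal F_t=\sigma(z_0,\dots,z_t)$ and define
$$T_z=\min\{t\ge0:z_t=z\},\qquad h_z(w)=\mathbb E_wT_z,\qquad \tau=\max_{z,w}h_z(w)\ge1 .$$
Note that $d\le1/\mu_0$. Also $\tau\lesssim t_{\rm mix}$, since after $Ct_{\rm mix}$ steps every point has probability at least $\mu_0/2$.

**M2.** The vectors $\boldsymbol\varepsilon_t=\boldsymbol\varepsilon(z_t,z_{t+1})\in\mathbb R^d$ satisfy $\|\boldsymbol\varepsilon_t\|\le C$ and $\mathbb E[\boldsymbol\varepsilon_t\mid\mathcal F_t]=0$. Their stationary covariance satisfies $\Sigma_\varepsilon\succeq cI$.

**M3.** The deterministic matrices $W_0,\dots,W_n$ have norm at most $C$, and total variation at most $C$ on each interval $[2^j,2^{j+1}]$. Their smallest singular values are at least $c$ throughout an interval $J_0\subset[cn,n]$ of length at least $cn$.

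**Theorem 1.** *Assume M1–M3 and let $\Sigma_W=n^{-1}\sum_tW_t\Sigma_\varepsilon W_t^\top$. For every initial point,*
$$d_K\Big(n^{-1/2}\sum_{t=0}^nW_t\boldsymbol\varepsilon_t,\ \mathcal N(0,\Sigma_W)\Big)\lesssim(\tau/n)^{1/3}.$$

The proof is in Appendix C.

### 2.2 The Q-learning setting

Consider a finite Markov decision process with transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. A fixed behavior policy $\pi_b$ generates the chain $z_t=(s_t,a_t)$ on $\mathcal Z=\mathcal S\times\mathcal A$, with kernel $K(z,(s',a'))=P(s'\mid z)\pi_b(a'\mid s')$.

Starting from $Q_0\in[0,H]^d$, the algorithm changes only the current entry:
$$Q_{t+1}(z_t)=(1-\alpha_t)Q_t(z_t)+\alpha_t\big(r(z_t)+\gamma V_t(s_{t+1})\big),\qquad V_t(s)=\max_aQ_t(s,a).$$

**A1.** The chain $(z_t)$ satisfies M1.

**A2.** The step sizes are $\alpha_t=c_0(t+k_0)^{-\omega}$, where $\omega\in(1/2,1)$, $k_0\ge1$ and $0<\alpha_0\le1$.

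**A3.** There is an optimal policy $\pi^\star$ with $V^\star(s)-Q^\star(s,a)\ge\kappa>0$ whenever $a\ne\pi^\star(s)$.

**A4.** For every $z$, $\sigma^2(z):=\gamma^2\operatorname{Var}_{s'\sim P(\cdot\mid z)}V^\star(s')\ge\sigma_0^2>0$.

The constants $\gamma,\mu_0,c_0,k_0,\omega,\kappa,\sigma_0$ are fixed throughout. They place no bound on $\tau$. For example, take one action and $\mathcal S=\{0,1\}^2$. Let the first bit flip with probability $1/M\le1/2$, and let the second be resampled uniformly and paid as the reward. Then $\mu\equiv1/4$ and $\sigma^2\equiv\gamma^2/4$, while $\tau\asymp t_{\rm mix}\asymp M$.

The update is monotone in $Q_t$ and preserves $[0,H]^d$. Write $\Delta_t=Q_t-Q^\star$, let $\mathbf e_z$ be the basis vectors, and set
$$\varepsilon_t=r(z_t)+\gamma V^\star(s_{t+1})-Q^\star(z_t),\qquad \boldsymbol\varepsilon_t=\varepsilon_t\mathbf e_{z_t}.$$
Then M2 holds with $\Sigma_\varepsilon=\operatorname{diag}(\mu(z)\sigma^2(z))$. Let $P^\star(z,(s',a'))=P(s'\mid z)\mathbf 1\{a'=\pi^\star(s')\}$, and define
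$$B=I-\gamma P^\star,\qquad G=\operatorname{diag}(\mu)B,\qquad \Sigma_\infty=G^{-1}\Sigma_\varepsilon G^{-\top}.$$
The eigenvalues of $\Sigma_\infty$ lie in $[c,C]$. Let $Y\sim\mathcal N(0,\Sigma_\infty)$.

Fix $\theta\in(0,1)$ and put $m=\lceil\theta n\rceil$, $J=[m,n]$ and $N=n-m+1$. Let $N_I(z)$ count the visits to $z$ during an interval $I$. The three rescaled errors are
$$X^{\rm PR}=\frac1{\sqrt n}\sum_{t=1}^n\Delta_t,\qquad X^{\rm tail}=\frac1{\sqrt N}\sum_{t\in J}\Delta_t,\qquad X^{\rm vis}(z)=\frac{\sqrt N}{N_J(z)}\sum_{t\in J:\,z_t=z}\Delta_t(z).$$
If $N_J(z)=0$, set $X^{\rm vis}(z)=\sqrt N\Delta_n(z)$. All three are computed from the same run of the algorithm. For each of them, let $D_n^{\bullet}=\sup_{z_0,Q_0}d_K(X^{\bullet},Y)$.

### 2.3 Gaussian approximation for the three averages

Let $\Psi(b)=b\log^{3/2}(e+1/b)$. This function is increasing and tends to zero as $b\downarrow0$.

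**Theorem 2.** *Under A1–A4,*
$$D_n^{\rm PR}\lesssim\Psi\Big(\varrho_n+\frac{\tau}{\sqrt n}\Big),\qquad D_n^{\rm tail}\lesssim\Psi\Big(\varrho_n+\sqrt{\frac{\tau}{n^\omega}}\Big),\qquad D_n^{\rm vis}\lesssim\Psi\Big(\varrho_n+\Big(\frac\tau n\Big)^{1/4}\Big).$$

*Proof.* We may assume $\tau\le n$. Put
$$\chi_z=\mathbf 1_{\{z\}}/\mu(z),\qquad \nu_t=\gamma(V_t-V^\star)(s_{t+1})-\gamma(P^\star\Delta_t)(z_t).$$
The update has the two equivalent forms
$$\alpha_t^{-1}(\Delta_{t+1}-\Delta_t)(y)=\boldsymbol\varepsilon_t(y)+\mathbf 1\{z_t=y\}\big(\nu_t-(B\Delta_t)(y)\big),\tag{2}$$
$$\Delta_{t+1}=(I-\alpha_tG)\Delta_t+\alpha_t(\boldsymbol\varepsilon_t+\zeta_t),\tag{3}$$
where
$$\zeta_t(y)=\mu(y)(1-\chi_y(z_t))(B\Delta_t)(y)+\mathbf 1\{z_t=y\}\nu_t,\qquad \|\zeta_t\|\lesssim1 .$$

We will repeatedly use a perturbation bound. Enlarging and shrinking rectangles gives
$$d_K(X+\mathcal R,Y)\le d_K(X,Y)+Cx+\mathbb P(\|\mathcal R\|>x).\tag{4}$$
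Suppose that $b\ge1/n$ and $\|\mathbf 1_\Omega\mathcal R\|_p\lesssim p^{3/2}b$ for $2\le p\le\log n$. Markov's inequality with $p=\max\{2,\log(1/b)\}$ turns (4) into
$$d_K(X+\mathcal R,Y)\le d_K(X,Y)+\mathbb P(\Omega^c)+C\Psi(b).\tag{5}$$

**Step 1: The leading term.** Let $a\in\{1,m\}$ and $\Gamma_{u:t}=\prod_{j=u}^t(I-\alpha_jG)$. By (3),
$$\sum_{t=a}^n\Delta_t=\sum_{t=a}^n\Gamma_{0:t-1}\Delta_0+\sum_{u<n}W_u\boldsymbol\varepsilon_u+\sum_{u<n}W_u\zeta_u,\qquad W_u=\alpha_u\!\!\sum_{t=\max(a,u+1)}^n\!\!\Gamma_{u+1:t-1}.\tag{6}$$
By Lemma 4, the first term is bounded and the weights satisfy M3. The same lemma gives
$$(n-a+1)^{-1}\sum_uW_u\Sigma_\varepsilon W_u^\top=\Sigma_\infty+O(n^{\omega-1}).$$
By Pinsker's inequality, the Gaussian law with this covariance is within $Cn^{\omega-1}$ of $Y$ in total variation. Theorem 1 therefore shows that the normalized second term of (6) has $d_K$-distance from $Y$ at most
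$$C(\tau/n)^{1/3}+Cn^{\omega-1}\lesssim b_1:=\varrho_n+\sqrt{\tau/n^\omega}.$$
Here we used $(\tau/n)^{1/3}=(\sqrt{\tau/n^\omega})^{2/3}(n^{\omega-1})^{1/3}$.

**Step 2: The tail average.** Let $\Omega=\Omega_{\lceil m/2\rceil}$ be the event of Lemma 2, so that $\mathbb P(\Omega^c)\lesssim\tau/n$. By Lemma 4, the terms with $u<m/2$ in the last sum of (6) contribute $O(1)$. The remaining weights have bounded total variation. Summation by parts and Lemma 3 give
$$n^{-1/2}\Big\|\mathbf 1_\Omega\sum_uW_u\zeta_u\Big\|_p\lesssim p^{3/2}b_1 .$$
The bound on $D_n^{\rm tail}$ follows from (5).

**Step 3: The full average.** Split the last sum of (6) into the term $u=0$ and blocks $[2^j,2^{j+1})$. On $\Omega_{2^j}$, argue as in Step 2. On its complement, use $\|\zeta_u\|\lesssim1$. For $p\le\log n$, Lemma 2 gives
$$\sum_j2^j\,\mathbb P(\Omega_{2^j}^c)^{1/p}\lesssim p\tau+p^{20}\lesssim p\tau+n^{1-\omega}.$$
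Hence $n^{-1/2}\|\sum_uW_u\zeta_u\|_p\lesssim p^{3/2}(b_1+\tau/\sqrt n)$. Since $\sqrt{\tau/n^\omega}\le\tau/\sqrt n+n^{1/2-\omega}$, the bound on $D_n^{\rm PR}$ follows from (5).

**Step 4: The visit average.** Put $\Theta(z)=\sum_{t\in J}\chi_z(z_t)\Delta_t(z)$. We bound $d_K(N^{-1/2}\Theta,Y)$ in two ways.

First, Lemma 3 with $g=h_z$ shows that $X^{\rm tail}-N^{-1/2}\Theta$ obeys the remainder bound of Step 2. The distance is therefore at most $C\Psi(b_1)$.

Second, we have the identity
$$\sum_{t\in J}\chi_y(z_t)(B\Delta_t)(y)=(B\Theta)(y)-\gamma\sum_{z\ne y}P^\star(y,z)\sum_{t\in J}(\chi_y-\chi_z)(z_t)\Delta_t(z).$$
Let $R(y,z)$ be the commute time between $y$ and $z$. By Lemma 3, the inner sum has $L^p$ norm on $\Omega$ at most $Cp^{3/2}\big(\sqrt{n^{1-\omega}R(y,z)}+n^{1-\omega}\big)$.

A long commute time comes with a small coefficient. Indeed, $\pi_b\ge\mu_0$ gives $P^\star\le K/\mu_0$, so Lemma 1 yields
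$$P^\star(y,z)R(y,z)\le\mu_0^{-2}.$$

Now sum (2) over $J$. By summation by parts and Lemma 2, the left side has $L^p$ norm on $\Omega$ at most $C\sqrt p\,n^{\omega/2}$. Lemma 3 handles $\nu_t$. We obtain a bound in which $\tau$ does not appear:
$$\Big\|\mathbf 1_\Omega\Big(\Theta-G^{-1}\sum_{t\in J}\boldsymbol\varepsilon_t\Big)\Big\|_p\lesssim p^{3/2}\big(n^{1-\omega}+n^{\omega/2}\big).\tag{7}$$
By (5) and Theorem 1 with $W_t=\sqrt{n/N}\,G^{-1}\mathbf 1_J(t)$, the distance is at most $C\Psi(\varrho_n+n^{(\omega-1)/2})+C(\tau/n)^{1/3}$.

The geometric mean of $\sqrt{\tau/n^\omega}$ and $n^{(\omega-1)/2}$ is $(\tau/n)^{1/4}$. The better of the two bounds therefore gives
$$d_K(N^{-1/2}\Theta,Y)\lesssim\Psi(b),\qquad b=\varrho_n+(\tau/n)^{1/4}.$$

It remains to replace $N\mu(z)$ by $N_J(z)$, and we may assume that $b$ is small. By (11) and Chebyshev's inequality, all ratios $N_J(z)/(N\mu(z))$ are within $b^{3/2}$ of one, except with probability $Cb$. Also $\|N^{-1/2}\Theta\|\le b^{-1/2}$, except with probability $C\Psi(b)$. When both hold, $\|X^{\rm vis}-N^{-1/2}\Theta\|\lesssim b$, and (4) finishes the proof. ∎

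**Discussion.** For $\omega=3/4$, the first bound is $n^{-1/4}\log^{3/2}n$ whenever $\tau\le n^{1/4}$. So the exponent that is optimal for a fixed chain in [8] holds over hyper-rectangles, even when the chain slows down polynomially. For the visit average, the bound is $\Psi((\tau/n)^{1/4})$, which depends only on the effective sample size $n/\tau$.

### 2.4 Excess variance and sharp thresholds

We now allow the decision process, the behavior policy and the initialization to depend on $n$. The constants in A1–A4 stay fixed.

**Theorem 3.** *Assume A1–A4 and $\tau=o(n)$. There are events $\Omega$ with $\mathbb P(\Omega)\to1$ such that, uniformly in $z$,*
$$e_n(z):=\frac1N\sum_{t\in J}\mathbb E[\mathbf 1_\Omega\Delta_t(z)^2]\asymp n^{-\omega}$$
*for large $n$, and*
$$\mathbb E\big[\mathbf 1_\Omega X^{\rm tail}(z)^2\big]=(1+o(1))\Big(\Sigma_\infty(z,z)+2\,\mathbb E_\mu[T_z]\,e_n(z)\Big).\tag{8}$$
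*Moreover, $\|\mathbf 1_\Omega X^{\rm tail}(z)\|_4\lesssim\|\mathbf 1_\Omega X^{\rm tail}(z)\|_2$ for large $n$.*

*Proof.* Take $\Omega$ from Step 2 above. Write $\alpha=\alpha_n$ and
$$\mathcal I_y=\sum_{t\in J}\mathbb E[\mathbf 1_\Omega\chi_y(z_t)\Delta_t(z)^2].$$

**Step 1: The error is of order $\sqrt\alpha$ at visits to $z$.** The temporal-difference error $r(z_t)+\gamma V_t(s_{t+1})-Q_t(z_t)$ is within $2\|\Delta_t\|$ of $\varepsilon_t$. Hence
$$\frac{\mathbb E[\Delta_{t+1}(z)^2\mid\mathcal F_t]-\Delta_t(z)^2}{\alpha_t}\ge\mathbf 1\{z_t=z\}\Big(\frac{\alpha_t\sigma_0^2}2-4|\Delta_t(z)|\,\|\Delta_t\|-4\alpha_t\|\Delta_t\|^2\Big).$$
Multiply by $\mathbf 1_\Omega$, take expectations and sum over $J$. Since $\alpha_t^{-1}$ increases, the left side is at most $\alpha^{-1}\mathbb E[\mathbf 1_\Omega\Delta_{n+1}(z)^2]\lesssim1$.

By (11), $\mathbb E[\mathbf 1_\Omega N_J(z)]\gtrsim n$. Lemma 2 and the Cauchy–Schwarz inequality now give
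$$n\alpha\lesssim1+n\alpha^2+\sqrt{n\alpha\,\mathcal I_z}.$$
Thus $\mathcal I_z\gtrsim n\alpha$. Lemma 2 gives the reverse inequality.

**Step 2: The same holds at visits to every $y$.** For $y\ne z$, apply the identity (9) with $g=g_{y,z}$ and $f_t=\mathbf 1_\Omega\Delta_t(z)^2$. We have $Kg(z)\lesssim1$ and
$$|f_{t+1}-f_t|\lesssim\mathbf 1_\Omega\mathbf 1\{z_t=z\}\,\alpha\,(|\Delta_t(z)|+\alpha).$$
Taking expectations gives $|\mathcal I_y-\mathcal I_z|\lesssim\tau\alpha+n\alpha^{3/2}=o(n\alpha)$. Since $\sum_y\mu(y)\mathcal I_y=Ne_n(z)$, we conclude that $e_n(z)\asymp\alpha$ and that $\mathcal I_y=(1+o(1))Ne_n(z)$ for every $y$.

**Step 3: Two nearly orthogonal martingales.** Let $g=h_z$ and $\beta^2=\alpha\|g\|$. Because $\mu_0\|g\|\le\mathbb E_\mu T_z\le\|g\|$, we have $\beta^2\asymp\mathbb E_\mu[T_z]e_n(z)$. Set
$$L=\frac{\mathbf 1_\Omega}{\sqrt N}\sum_{t\in J}(G^{-1}\boldsymbol\varepsilon_t)(z),\qquad M=\frac{\mathbf 1_\Omega}{\sqrt N}\sum_{t\in J}\big(g(z_{t+1})-Kg(z_t)\big)\Delta_t(z).$$
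By (7) and Lemma 3,
$$\|\mathbf 1_\Omega X^{\rm tail}(z)-L-M\|_4\lesssim n^{1/2-\omega}+n^{(\omega-1)/2}+\beta\sqrt{\tau/n}=o(1+\beta).$$
Also $\|M\|_4\lesssim\beta$ by Lemma 3, $\|L\|_4\lesssim1$ by (15), and $\mathbb EL^2=\Sigma_\infty(z,z)+o(1)$ by (11).

Let $v_g$ be the one-step variance of $g$. Step 2 and Lemma 1(c) give
$$\mathbb EM^2=\frac1N\sum_y\mu(y)v_g(y)\mathcal I_y=(1+o(1))\big(2\mathbb E_\mu T_z+O(1)\big)e_n(z).$$

For the cross term, note that $|g(w)-g(y)|\le R(w,y)$. By Lemma 1(b),
$$\big|\mathbb E[\varepsilon_tg(z_{t+1})\mid\mathcal F_t]\big|\le H\sum_yK(z_t,y)R(z_t,y)\lesssim1 .$$
Thus $\mathbb E[LM]=O(\sqrt\alpha)$. Both remaining claims follow. ∎

**Theorem 4.** *For every sequence of problems satisfying A1–A4,*
$$D_n^{\rm PR}\to0\iff\frac\tau{\sqrt n}\to0,\qquad D_n^{\rm tail}\to0\iff\frac\tau{n^\omega}\to0,\qquad D_n^{\rm vis}\to0\iff\frac\tau n\to0 .$$
*Moreover, $D_n^{\rm PR}\gtrsim\min\{1,\tau/\sqrt n\}$ for every such problem and every $n$.*

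*Proof.* Sufficiency follows from Theorem 2. For necessity, fix $z$ with $\|h_z\|=\tau$.

*The full average.* If $\mathbb P_w(T_z\le k)\ge q$ for all $w$, then $\tau\le k/q$ by the Markov property. Hence some $w$ satisfies $\mathbb P_w(T_z>\tau/2)\ge1/2$.

Start the chain at this $w$. Run the algorithm on the same trajectory from $Q_0\equiv0$ and from $Q_0\equiv H$, and let $X_0$ and $X_H$ be the resulting values of $X^{\rm PR}(z)$. Monotonicity gives $X_H\ge X_0$. The entry $z$ is frozen until $T_z$, so with probability at least $1/2$,
$$X_H-X_0\ge\delta:=\min\{1,\tau/(2\sqrt n)\}.$$

Let $F$ be the distribution function of $Y(z)$. Both $\mathbb EF(X_0)$ and $\mathbb EF(X_H)$ are within $D_n^{\rm PR}$ of $1/2$. Also $|X_0|\le2\sqrt{\Sigma_\infty(z,z)}$ with probability at least $0.95-D_n^{\rm PR}$. Therefore
$$2D_n^{\rm PR}\ge\mathbb E[F(X_H)-F(X_0)]\ge c\delta\,(0.45-D_n^{\rm PR}),$$
which gives $D_n^{\rm PR}\gtrsim\delta$.

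*The visit average.* Let $K'$ be the restriction of $K$ to $\mathcal Z\setminus\{z\}$. Let $\lambda$ be its spectral radius and $\mathcal G=(I-K')^{-1}$ its Green matrix. Since $\mathcal G(w,y)\le\mathcal G(y,y)$,
$$\tau=\max_w\sum_y\mathcal G(w,y)\le\operatorname{tr}\mathcal G\le\frac d{1-\lambda}.$$
Consequently
$$\max_w\mathbb P_w(T_z>n)=\|(K')^n\|\ge\lambda^n\ge(1-d/\tau)_+^n .$$
Along a subsequence where $\tau/n$ is bounded away from zero, this probability is also bounded away from zero. On $\{T_z>n\}$ the entry $z$ never changes. For a suitable initial point, $X^{\rm vis}(z)$ and $X^{\rm tail}(z)$ therefore have atoms of non-vanishing mass, and neither distance tends to zero.

*The tail average.* It remains to treat subsequences where $\tau=o(n)$ and $\tau/n^\omega$ is bounded away from zero. Let $s_n^2$ be the left side of (8). Since $\mathbb E_\mu T_z\ge\mu_0\tau$, Theorem 3 gives $\limsup\Sigma_\infty(z,z)/s_n^2<1$.

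The variables $\mathbf 1_\Omega X^{\rm tail}(z)/s_n$ have second moment one and bounded fourth moments. If $D_n^{\rm tail}\to0$, a further subsequence converges in law to a centered, possibly degenerate, normal variable of variance less than one. This contradicts uniform integrability of their squares. ∎

**Discussion.** At $\omega=3/4$, the three averages need $n\gg\tau^2$, $n\gg\tau^{4/3}$ and $n\gg\tau$ samples, respectively.

When $n^\omega\ll\tau\ll n$, the tail average is not even $\sqrt n$-consistent. By Theorem 3 and the Paley–Zygmund inequality, its error is at least $c\sqrt{\tau/n^{1+\omega}}$ with probability bounded away from zero. The visit average of the same iterates still has the Gaussian limit.

No other estimator can extend the last threshold uniformly over problems, because on $\{T_z>n\}$ the data contain no information about the reward $r(z)$.

## 3 Conclusion

Slow exploration affects averaged Q-learning at three scales. Initialization matters at $\tau\asymp\sqrt n$, frozen fluctuations at $\tau\asymp1/\alpha_n$, and unvisited pairs at $\tau\asymp n$. The first two obstructions come from the averaging rule and can be removed without changing the recursion.

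We do not claim that the exponents $1/2$ and $1/4$ in the last two bounds of Theorem 2 are optimal. Determining them, and tracking the dimension and the horizon jointly with $\tau$, remain open.

## References

[1] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

[2] S. Bonnerjee, Z. Lou and W. B. Wu. Sharp asymptotic theory for Q-learning with LDTZ learning rate and its generalization. arXiv:2604.04218.

[3] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *J. Mach. Learn. Res.* 5, 2003.

[4] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[5] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.* 72, 2024.

[6] X. Li, W. Yang, J. Liang, Z. Zhang and M. I. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*, 2023.

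[7] X. Liu. Central limit theorems for asynchronous averaged Q-learning. Preprint, 2025.

[8] X. Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850.

[9] S. V. Nagaev. Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2, 1957.

[10] Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.

[11] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[13] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[14] A. Rubtsov, S. Samsonov, V. Ulyanov and A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.

[15] Z.-Y. Su and X. Sun. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

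[16] C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[17] W. Wu, D. Le, A. K. Kuchibhotla and A. Rinaldo. Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

[18] Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

## Appendix A. Poisson equations solved by hitting times

The commute time $R(y,z)=h_z(y)+h_y(z)$ is a metric bounded by $2\tau$. By a *potential at $z$* we mean either $h_z$ or one of the functions
$$g_{y,z}=h_z-h_y+h_y(z),\qquad y\ne z.$$
Write $v_g=Kg^2-(Kg)^2$. The following facts are classical or immediate from classical identities; see [1, Chapter 2].

**Lemma 1.** *Assume M1, and let $g$ be a potential at $z$.*

*(a) We have $(I-K)h_z=1-\chi_z$, $(I-K)g_{y,z}=\chi_y-\chi_z$ and $\|g_{y,z}\|=R(y,z)$. Moreover, $g\ge0$, $g(z)=0$ and $Kg(z)\le1/\mu_0$.*

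*(b) For all $y,z$, $K(z,y)R(y,z)\le1/\mu_0$.*

*(c) We have $\|v_g\|\lesssim\|g\|$ and $\mu(v_{h_z})=2\mathbb E_\mu T_z+1-1/\mu(z)$.*

*Proof.* The first equation in (a) is first-step analysis away from $z$ and Kac's formula at $z$. The second follows by subtraction. The triangle inequality for hitting times gives $0\le g_{y,z}\le R(y,z)$, with equality on the left at $z$ and on the right at $y$. Evaluating the two equations at $z$ bounds $Kg(z)$.

For (b), use $K(z,y)g_{y,z}(y)\le Kg_{y,z}(z)$.

For (c), put $f=g-Kg$, so that $\mu(|f|)\le2$. Stationarity gives
$$\mu(v_g)=\mu\big(f\,(g+Kg)\big)=2\mu(fg)-\mu(f^2).$$
The middle expression is at most $4\|g\|$, so $v_g\le4\|g\|/\mu_0$. The last expression gives the formula for $h_z$. ∎

For an adapted sequence $f_t$ and $I=[a,b)$, summation by parts gives
$$\begin{aligned}\sum_{t\in I}(g-Kg)(z_t)f_t={}&\sum_{t\in I}\big(g(z_{t+1})-Kg(z_t)\big)f_t+g(z_a)f_a-g(z_b)f_b\\&+\sum_{t\in I}g(z_{t+1})(f_{t+1}-f_t).\end{aligned}\tag{9}$$

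Take $f_t\equiv1$. The martingale in (9) has increments at most $\|g\|$ and predictable variation at most $C\|g\||I|$. For every initial point, Freedman's inequality gives
$$\mathbb P\Big(\Big|\sum_{t\in I}(g-Kg)(z_t)\Big|>\|g\|+x\Big)\le2\exp\Big(-\frac{cx^2}{\|g\|(|I|+x)}\Big).\tag{10}$$
Taking second moments with $g=h_z$, and using the trivial bound when $|I|\le\tau$, gives
$$\|N_I(z)-\mu(z)|I|\,\|_2\lesssim\sqrt{\tau|I|}.\tag{11}$$

## Appendix B. Moment bounds for the iterates and the remainders

Assume A1–A3 and put $\Lambda=4/\theta$.

**Lemma 2.** *For every $k\ge1$ there is an event $\Omega_k\in\mathcal F_k$ with*
$$\mathbb P(\Omega_k^c)\lesssim e^{-ck/\tau}+e^{-ck^{1/20}},$$
*such that $\|\mathbf 1_{\Omega_k}\Delta_t\|_p\lesssim\sqrt p\,k^{-\omega/2}$ for all $p\ge2$ and $k\le t\le\Lambda k$.*

*Proof.* We may take $k$ large. Let $k'=\lceil k/2\rceil$. Let $Q'$ be Q-learning on the same trajectory, started from $Q^\star$ at time $k'$. Define $U_{k'}\equiv1$ and
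$$U_{t+1}(z_t)=(1-\alpha_t)U_t(z_t)+\alpha_t\gamma\max_aU_t(s_{t+1},a),$$
with the other entries unchanged. By induction, $|Q_t-Q'_t|\le HU_t$ entrywise, and $\|U_t\|$ is non-increasing.

Set $\Omega_k=\{\|U_k\|\le k^{-\omega/2}\}$. It remains to bound $\mathbb P(\Omega_k^c)$ and the moments of $Q'_t-Q^\star$.

**Step 1: Forgetting the initial table.** Call a transition $z\to s'$ *light* if $P(s'\mid z)<k^{-3/4}$. By a Chernoff bound, at most $2dk^{1/4}$ light transitions occur in $[k',k)$, except with probability $e^{-ck^{1/4}}$.

Fix $x\in\mathcal Z$. Let $\mathcal C$ consist of $x$ and all pairs reachable from it by steps $z\to(s',a')$ in which $z\to s'$ is not light. Such a step has $K$-probability at least $\mu_0k^{-3/4}$. Lemma 1(b) and the triangle inequality therefore give $R(x,z)\lesssim k^{3/4}$ for $z\in\mathcal C$.

By (10) and a union bound, the following hold except with probability $C(e^{-ck/\tau}+e^{-ck^{1/20}})$:
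$$\frac{N_{[k',k)}(x)}{\mu(x)}\ge\frac k4,\qquad\Big|\frac{N_I(x)}{\mu(x)}-\frac{N_I(z)}{\mu(z)}\Big|\le2k^{9/10}\quad\text{for all }z\in\mathcal C\text{ and intervals }I\subset[k',k).$$
(If $\tau>k/16$, this probability bound is trivial.)

On these events, cut $[k',k)$ into $\ell=\lceil H\log k\rceil$ intervals containing nearly equal numbers of visits to $x$. Each $z\in\mathcal C$ is visited at least $ck/\log k$ times in each interval. The product of $1-\alpha_t$ over those visits is at most $1/k$.

Let $u_j$ be the maximum of $U_t(z)$ over $z\in\mathcal C$ and over times from the end of interval $j$ to $k$, with $u_0=1$. Unroll the recursion for $U_t(z)$ back to the end of interval $j$. A light transition contributes at most $\alpha_{k'}$, and every other transition stays in $\mathcal C$. Hence
$$u_{j+1}\le k^{-1}+\gamma u_j+Ck^{1/4-\omega}.$$
It follows that $U_k(x)\le\gamma^\ell+Ck^{1/4-\omega}\le k^{-\omega/2}$, since $\omega>1/2$. A union bound over $x$ proves the probability estimate.

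**Step 2: The linearized fluctuation.** Write $z_t^\star=(s_t,\pi^\star(s_t))$. Define $\mathcal E_{k'}=0$ and
$$\mathcal E_{u+1}=\mathcal E_u+\alpha_u\big(\varepsilon_u+\gamma\mathcal E_u(z_{u+1}^\star)-\mathcal E_u(z_u)\big)\mathbf e_{z_u}.$$
We claim that, for all $t\ge k'$, $x\in\mathcal Z$ and $\eta>0$,
$$\mathbb P(|\mathcal E_t(x)|>\eta)\lesssim\exp(-c\eta^2k^\omega).\tag{12}$$
At the cost of a factor $1/\mu_0$, we may assume that the chain is stationary and two-sided.

We read the updates backwards, as in the action-replay process of [16]. Set $q_t=\mathbf e_x$ and, for $u=t-1,\dots,k'$,
$$w_u=\alpha_uq_{u+1}(z_u),\qquad q_u=q_{u+1}-w_u\mathbf e_{z_u}+\gamma w_u\mathbf e_{z_{u+1}^\star}.$$
Each $q_u$ is a sub-probability vector, measurable with respect to $\mathcal H_u=\sigma(z_v:v\ge u)$. Step $u$ removes mass $w_u/H$, so $\sum_uw_u\le H$. Also $\langle q_{u+1},\mathcal E_{u+1}\rangle=\langle q_u,\mathcal E_u\rangle+w_u\varepsilon_u$. Thus
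$$\mathcal E_t(x)=\sum_uw_u\varepsilon_u,\qquad|\mathcal E_t(x)|\le H^2 .$$

For $|\lambda|\le1$, put $f_u=\lambda\varepsilon_u-\lambda^2H^2/8$. Hoeffding's lemma gives $\mathbb E[e^{f_u}\mid z_u]\le1$. Let $L_u(z)$ be the last visit to $z$ strictly before time $u$, and define
$$\psi_z(y)=\log\mathbb E\big[e^{f_{L_u(z)}}\mid z_u=y\big].$$
By stationarity this does not depend on $u$, and clearly $|\psi_z(y)|\lesssim1$.

We also have $\psi_z(z)\le0$. To see this, let $T_z^+$ be the return time to $z$. Stationarity gives
$$\mathbb P\big(L_u(z)=u-j,\ z_{u-j+1}=y\mid z_u=z\big)=\mathbb P_z(T_z^+=j,\ z_1=y).$$
Summing over $j$ shows that, given $z_u=z$, the last transition out of $z$ has law $K(z,\cdot)$.

Now split the definition of $\psi_z(z_{u+1})$ according to whether $z_u=z$. The Markov property and $\psi_z(z)\le0$ give
$$\mathbb E\Big[\exp\big(\mathbf 1\{z_u=z\}f_u+\psi_z(z_u)-\psi_z(z_{u+1})\big)\,\Big|\,\mathcal H_{u+1}\Big]\le1 .$$
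Apply Jensen's inequality over $z$ with the $\mathcal H_{u+1}$-measurable sub-probability weights $b_{u+1}=\alpha_uq_{u+1}/\alpha_{k'}$. Iterating over $u$ yields
$$\mathbb E\exp\Big(\alpha_{k'}^{-1}\sum_uw_uf_u+\sum_u\langle b_{u+1},\psi(z_u)-\psi(z_{u+1})\rangle\Big)\le1,$$
where $\psi(y)=(\psi_z(y))_z$.

The sequence $b_u$ has total $\ell_1$-variation at most $2H+1$. By summation by parts, the second sum is therefore bounded by a constant. Hence
$$\mathbb E\exp\big(\lambda\mathcal E_t(x)/\alpha_{k'}\big)\lesssim\exp\big(\lambda^2H^3/(8\alpha_{k'})\big).$$
For $\eta\le H^2$, the choice $\lambda=\pm\eta/H^3$ proves (12). For larger $\eta$ there is nothing to prove.

**Step 3: Removing the linearization.** By A3, $Q'_t-Q^\star=\mathcal E_t$ until $\|\mathcal E_t\|$ first reaches $\kappa/2$. By (12) and a union bound, this happens by time $\Lambda k$ with probability at most $Ce^{-ck^\omega}$. Therefore
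$$\|Q'_t-Q^\star\|_p\lesssim\sqrt p\,k^{-\omega/2}+e^{-ck^\omega/p}\lesssim\sqrt p\,k^{-\omega/2}.\qquad∎$$

In the next lemma, the usual estimate of the last sum in (9) would lose a factor $\|g\|$. We avoid this loss because the entry $z$ moves only when the chain is at $z$, where the conditional mean of $g(z_{t+1})$ is bounded.

**Lemma 3.** *Let $I=[a,b)$ with $k\le a\le b\le\Lambda k$, let $p\ge2$, and let $g$ be a potential at $z$. Write $\|X\|_{p,k}=\|\mathbf 1_{\Omega_k}X\|_p$. Then*
$$\Big\|\sum_{t\in I}(g-Kg)(z_t)\Delta_t(z)\Big\|_{p,k}\lesssim p^{3/2}\Big(\sqrt{k^{1-\omega}\|g\|}+k^{1-\omega}\Big).\tag{13}$$
*If $\|g\|\le k$, the martingale term in (9) with $f_t=\Delta_t(z)$ has norm at most $Cp^{3/2}\sqrt{k^{1-\omega}\|g\|}$, and the other terms have norm at most $Cp(\|g\|k^{-\omega/2}+k^{1-\omega})$. Furthermore,*
$$\Big\|\sum_{t\in I}\mathbf 1\{z_t=y\}\nu_t\Big\|_{p,k}\lesssim p^{3/2}k^{1-\omega},\qquad\Big\|\sum_{t\in I}\zeta_t\Big\|_{p,k}\lesssim p^{3/2}\Big(\sqrt{k^{1-\omega}\tau}+k^{1-\omega}\Big).$$

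*Proof.* If $\|g\|>k$, then (13) follows from $|g-Kg|\lesssim1$, Lemma 2 and Minkowski's inequality. Suppose $\|g\|\le k$. Since $\Omega_k\in\mathcal F_k$, multiplying by its indicator preserves all the martingale properties used below.

Let $X_t$ be the martingale increments in (9). By Lemma 1(c), for $q\ge2$,
$$\mathbb E[|X_t|^q\mid\mathcal F_t]\le C\|g\|^{q-1}|\Delta_t(z)|^q .$$
Use this with $q=2$ and $q=p$ in (15). Together with Lemma 2, it gives
$$\Big\|\sum_tX_t\Big\|_{p,k}\lesssim p\sqrt{k^{1-\omega}\|g\|}+p^{3/2}k^{-\omega/2}\|g\|^{1-1/p}k^{1/p}\lesssim p^{3/2}\sqrt{k^{1-\omega}\|g\|}.$$

The boundary terms have norm at most $C\sqrt p\,\|g\|k^{-\omega/2}$.

The last sum in (9) is bounded in absolute value by $H\alpha_k\sum_{t\in I}\mathbf 1\{z_t=z\}g(z_{t+1})$. The summands are at most $\|g\|$. By Lemma 1, their conditional means are at most $1/\mu_0$ and their conditional variances are at most $C\|g\|$. Inequality (15) bounds this term by
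$$C\alpha_k\big(k+\sqrt{pk\|g\|}+p\|g\|\big)\lesssim pk^{1-\omega}.$$
This proves (13) and its refinement.

Next, write
$$\nu_t=\gamma\big(\Delta_t(z_{t+1}^\star)-(P^\star\Delta_t)(z_t)\big)+\gamma\big(V_t(s_{t+1})-Q_t(z_{t+1}^\star)\big).$$
The first part is a martingale difference bounded by $2\|\Delta_t\|$, so by (15) it contributes $Cp^{3/2}k^{(1-\omega)/2}$. The second part lies in $[0,2\|\Delta_t\|]$ and vanishes when $\|\Delta_t\|<\kappa/2$. It is thus at most $4\|\Delta_t\|^2/\kappa$, and contributes $Cpk^{1-\omega}$.

Finally, expand $(B\Delta_t)(y)=\sum_zB(y,z)\Delta_t(z)$ in the definition of $\zeta_t(y)$. Write $1-\chi_y=(1-\chi_z)-(\chi_y-\chi_z)$, and apply (13) with $h_z$ and, when $y\ne z$, with $g_{y,z}$. ∎

## Appendix C. Proof of Theorem 1

Put $\delta=\sqrt{\tau/n}\ge n^{-1/2}$, which we may assume to be small. For an interval $I$, define
$$S_I=n^{-1/2}\sum_{t\in I}W_t\boldsymbol\varepsilon_t,\qquad v_I(\xi)=n^{-1}\sum_{t\in I}\xi^\top W_t\Sigma_\varepsilon W_t^\top\xi .$$
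Let $S=S_{[0,n]}$. Let $\phi$ and $\phi_0$ be the characteristic functions of $S$ and $Y_W\sim\mathcal N(0,\Sigma_W)$. The eigenvalues of $\Sigma_W$ lie in $[c,C]$.

**Step 1: Low frequencies.** Consider real martingale differences $X_1,\dots,X_L$, bounded by $\beta$, with conditional variances $\upsilon_j$. Put $\upsilon=\sum_j\upsilon_j$. For every deterministic $v\ge0$,
$$\big|\mathbb Ee^{i\sum_jX_j}-e^{-v/2}\big|\le2L\beta^3+\tfrac12\mathbb E|\upsilon-v| .$$

To prove this, put $p_j=(v-\upsilon_1-\dots-\upsilon_j)_+$, which is predictable, and
$$Z_j=\exp\big(i(X_1+\dots+X_j)-p_j/2\big).$$
By Taylor's formula, the conditional mean of $e^{iX_j}$ is within $2\beta^3$ of $e^{-\upsilon_j/2}$. So the conditional mean of $Z_j-Z_{j-1}$ has modulus at most $2\beta^3+(\upsilon_j-p_{j-1}+p_j)/2$. The second terms sum to $(\upsilon-v)_+/2$. Finally, $Z_0=e^{-v/2}$ and $|Z_L-e^{i\sum_jX_j}|\le(v-\upsilon)_+/2$.

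Apply this inequality to $\xi^\top S_I$ with $v=v_I(\xi)$, where $I=[0,n]$ or $I\subset J_0$. The difference $\upsilon-v$ is a sum of the variables $\mathbf 1\{z_t=z\}-\mu(z)$ with deterministic coefficients. These coefficients have size at most $C|\xi|^2/n$, and variation at most $C|\xi|^2/n$ on each dyadic interval. Summation by parts and (11) give, for every position of the chain at the start of $I$,
$$\big|\mathbb Ee^{i\xi^\top S_I}-e^{-v_I(\xi)/2}\big|\lesssim\frac{|\xi|^3|I|}{n^{3/2}}+\frac{|\xi|^2\sqrt{\tau|I|}}n.\tag{14}$$
In particular, $|\phi(\xi)-\phi_0(\xi)|\lesssim\delta(1+|\xi|)^3$.

**Step 2: Intermediate frequencies.** We show that, for a small constant $c_1$,
$$|\phi(\xi)|\lesssim e^{-c|\xi|^2}\qquad\text{whenever }|\xi|\le c_1/\delta .$$
We may assume that $|\xi|$ exceeds a large constant. Then $J_0$ contains at least $c|\xi|^2$ disjoint intervals $I=[a,b)$ of length $\lceil n/|\xi|^2\rceil$. On each of them, $v_I(\xi)\in[c,C]$.

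At the frequency $\lambda\xi$, the right side of (14) is at most $Cc_1(|\lambda|^3+\lambda^2)$. By Esseen's smoothing inequality, $X=\xi^\top S_I$ is then within Kolmogorov distance $Cc_1^{1/4}$ of $\mathcal N(0,v_I(\xi))$, whatever the value of $z_a$.

We can therefore choose a small constant $\eta>0$, and then $c_1$, with the following property. For any $d$ points of the closed unit disc, $e^{-iX}$ is farther than $\eta$ from all of them with probability at least $1/2$. For every $f:\mathcal Z\to\mathbb C$ with $\|f\|\le1$, it follows that
$$\operatorname{Re}\mathbb E[e^{iX}f(z_b)\mid z_a]\le1-\tfrac12\mathbb E\big[|e^{-iX}-f(z_b)|^2\mid z_a\big]\le1-\eta^2/4 .$$

Multiplying $f$ by a constant phase shows that the operator $f\mapsto\mathbb E[e^{iX}f(z_b)\mid z_a=\cdot]$ has norm at most $1-\eta^2/4$. The corresponding operators for the remaining times have norm at most one. The Markov property proves the claim.

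**Step 3: Smoothing and inversion.** Let $\ell=\log(1/\delta)$, and let $Z$ be an independent standard Gaussian vector. By Fourier inversion, the densities of $S+\delta^{4/5}Z$ and $Y_W+\delta^{4/5}Z$ differ pointwise by at most
$$\int|\phi(\xi)-\phi_0(\xi)|\,e^{-\delta^{8/5}|\xi|^2/2}\,d\xi\lesssim\delta\ell^{d+3}.$$
Here we used Step 1 for $|\xi|\le\ell$, Step 2 for $\ell<|\xi|\le c_1/\delta$, and the Gaussian factor for larger $|\xi|$.

By the Azuma–Hoeffding inequality, both vectors lie in the ball of radius $\ell$, except with probability $C\delta$. Their total variation distance is thus at most $C\delta\ell^{2d+3}$. Removing the added noise by (4), with $x=\delta^{4/5}\ell$, gives
$$d_K(S,Y_W)\lesssim\delta\ell^{2d+3}+\delta^{4/5}\ell\lesssim\delta^{2/3}.\qquad∎$$

## Appendix D. Auxiliary results

### D.1 The averaging weights

Estimates of the following type are standard; compare [8, 13].

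**Lemma 4.** *For $a\in\{1,m\}$ and large $n$, the weights in (6) satisfy M3, and*
$$\sum_u\big\|W_u-G^{-1}\mathbf 1\{a-1\le u<n\}\big\|\lesssim n^\omega,\qquad\sum_{t\ge1}\|\Gamma_{0:t-1}\|\lesssim1 .$$
*If $a=m$, then $\|W_u\|\le ne^{-cn^{1-\omega}}$ for $u<m/2$.*

*Proof.* Row sums give
$$\|\Gamma_{u:t}\|\le\Pi_{u:t}:=\prod_{j=u}^t(1-\alpha_j\mu_0/H).$$
This proves the last two bounds.

Put $W_u^{(k)}=\alpha_u\sum_{t=u+1}^k\Gamma_{u+1:t-1}$, so that $W_u=W_u^{(n)}-W_u^{(a-1)}$. For $u\le k$, telescoping gives
$$W_u^{(k)}-G^{-1}=-G^{-1}\Gamma_{u+1:k}+\sum_{t=u+1}^k(\alpha_u-\alpha_t)\Gamma_{u+1:t-1}.$$
For $t\le2u+2$, the summand has norm at most $C\alpha_u\frac{t-u}{u+1}e^{-c\alpha_u(t-u)}$. For larger $t$, it has norm at most $Ce^{-ct^{1-\omega}}$. Hence
$$\|W_u^{(k)}-G^{-1}\|\lesssim\Pi_{u+1:k}+(u+1)^{\omega-1}.$$
This proves boundedness and, after summation, the first displayed bound of the lemma. It also shows that $W_u-G^{-1}\to0$ uniformly on the middle third of $[a,n]$, which serves as $J_0$.

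For $1\le u\le k$, the definition gives
$$W_{u-1}^{(k)}-W_u^{(k)}=\Big(\frac{\alpha_{u-1}}{\alpha_u}-1\Big)W_u^{(k)}-\alpha_{u-1}G\big(W_u^{(k)}-G^{-1}\big).$$
This has norm at most $C(u^{-1}+\alpha_u\Pi_{u+1:k})$. Since $\sum_u\alpha_u\Pi_{u+1:k}\le H/\mu_0$, the variation on each dyadic interval is bounded. ∎

### D.2 Martingale inequalities

Let $M=\sum_tX_t$ be a real martingale with predictable variation $\langle M\rangle$. The Burkholder–Rosenthal inequality [12, Theorem 4.1] implies that, for $p\ge2$ and an absolute constant $C$,
$$\|M\|_p\le C\sqrt p\,\big\|\langle M\rangle^{1/2}\big\|_p+Cp\Big(\sum_t\mathbb E|X_t|^p\Big)^{1/p}.\tag{15}$$
If $|X_t|\le\beta$ and $\langle M\rangle\le v$, Freedman's inequality [4] gives
$$\mathbb P(|M|>x)\le2\exp\Big(-\frac{x^2}{2v+2\beta x}\Big).$$
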